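# Superefficient calibration of weak FARIMA models: a sharp mixing exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurate the least squares and Le Cam one-step estimators of a stationary long memory FARIMA model can be when the errors are only uncorrelated. Suppose that the errors are strictly stationary, belong to $\mathbb L^r$ with $2<r\le\infty$, and have strong mixing coefficients $O(h^{-\mu})$. If $\mu>r/(r-2)$, the least squares estimator cannot converge faster than $n^{-1/2}$. Under the usual assumptions for asymptotic normality, both estimators of the memory parameter have a positive asymptotic variance. For every $\mu<r/(r-2)$, we construct errors for which both estimators converge at the rate $(\log n)^2/n$. We also construct bounded errors, satisfying the usual assumptions, for which the asymptotic covariance matrix has rank one, whatever the orders of the model. Finally, under any polynomial mixing rate, a least squares error of order $o_{\mathbb P}(n^{-1/2})$ is necessarily $O_{\mathbb P}((\log n)^2/n)$.

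**Keywords:** weak FARIMA models; one-step estimator; least squares; superefficiency; strong mixing.

## 1. Introduction

A FARIMA model is called weak when its errors are uncorrelated, without being required to be independent or to form a martingale difference. This covers many nonlinear processes. In return, the precision of an estimator is no longer determined by the parameters of the model.

For weak ARMA models, the least squares estimator (LSE) was studied by Francq and Zakoïan (1998). For weak FARIMA models, Shao (2010) treated Whittle's estimator, and Boubacar Maïnassara, Esstafa and Saussereau (2021), cited as [BES], treated the LSE. Ben Hariz, Brouste, Esstafa and Soltane (2022), cited as [BBES], showed that one Newton step from a subsample LSE is enough. In these works the rate is $n^{-1/2}$ and the limit covariance has the form $\Omega=J^{-1}IJ^{-1}$.

Remark 2 of [BBES] points out that $\Omega$ may be far from its value for independent errors. Romano and Thombs (1996) describe the same phenomenon for sample autocorrelations. The invertibility of $J$ is well understood (see McLeod (1999) for ARMA models), but the limit theorems above give no lower bound for $I$. They leave open whether $n^{-1/2}$ is the true rate, and whether $\Omega$ can be inverted.

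We answer both questions. Let the errors be in $\mathbb L^r$, with mixing coefficients $O(h^{-\mu})$.

* If $\mu>r/(r-2)$, the LSE is never faster than $n^{-1/2}$. Under the assumptions of [BBES], the asymptotic variance of the memory estimator is positive.
* If $\mu<r/(r-2)$, the LSE and the one-step estimator can converge at the rate $(\log n)^2/n$.
* Under the assumptions of [BBES], $\Omega$ can have rank one. The lower bound is due to the fractional operator and has no counterpart for the ARMA part of the score.

The closest constructions that we know are those of Herrndorf (1983) and Bradley (1989), who obtained uncorrelated mixing sequences with tight partial sums. Here the object to be made tight is a quadratic form with weights $1/k$, which couples observations at all distances. We use randomly signed blocks of random length, a familiar device in such counterexamples, together with a feedback rule reminiscent of sigma-delta noise shaping. The lower bound follows the characteristic function version of Stein's method (Tikhomirov, 1980). Our last theorem, a gap between the two rates, is in the spirit of the tightness or dissipation dichotomy of Bradley (1994) for partial sums.

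Section 2 gives the setting and the results, Section 3 an explicit example, and Section 4 the proofs.

## 2. Attainable rates in weak FARIMA models

### 2.1. Statement of the problem and notations

We observe $X_1,\dots,X_n$ from the stationary solution of
$$a(L)(1-L)^{d_0}X_t=b(L)\epsilon_t,\qquad 0<d_0<1/2 .$$
The polynomials $a$ and $b$ have orders $p$ and $q$, no common root, and no root in the closed unit disk. The noise $(\epsilon_t)$ is *white*: centered and uncorrelated, with variance $\sigma^2\in(0,\infty)$. The parameter $\theta_0$ has dimension $\ell=p+q+1$ and last coordinate $d_0$. We write $e_1,\dots,e_\ell$ for the canonical basis and $|\cdot|$ for the Euclidean norm.

Let $\sum_j\gamma_j(\theta)z^j=b_\theta^{-1}(z)a_\theta(z)(1-z)^d$, and put
$$\tilde\epsilon_t(\theta)=\sum_{j=0}^{t-1}\gamma_j(\theta)X_{t-j},\qquad Q_n(\theta)=\frac1n\sum_{t=1}^n\tilde\epsilon_t^2(\theta).$$
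The LSE $\hat\theta_n$ minimizes $Q_n$ over the compact set $\Theta_\kappa$ of [BBES]. On this set the roots have modulus at least $1+\kappa$, and $d$ ranges over a compact subinterval of $(0,1/2)$. For a fixed $\delta\in(1/2,1]$, the one-step estimator is
$$\bar\theta_n=\theta_n^*-\{\nabla^2Q_n(\theta_n^*)\}^{-1}\nabla Q_n(\theta_n^*),\qquad\theta_n^*=\hat\theta_{[n^\delta]}.$$

Define $c_k\in\mathbb R^\ell$ by
$$\sum_{k\ge1}c_kz^k=\nabla_\theta\log\{b_\theta^{-1}(z)a_\theta(z)(1-z)^d\}\big|_{\theta=\theta_0}.$$
The last coordinate of $c_k$ is $-1/k$, and the others decrease exponentially. We have $J=2\sigma^2\sum_kc_kc_k'$. For a finite interval $\mathcal I$ of integers, set
$$S(\mathcal I)=\sum_{s<t,\ s,t\in\mathcal I}c_{t-s}\epsilon_s\epsilon_t,\qquad S_n=S([1,n]).$$
Finally, $\alpha(h)\le\beta(h)$ denote the strong mixing and absolute regularity coefficients of the noise.

### 2.2. Asymptotic properties

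The following assumption is in force throughout.

**(A1):** The noise is strictly stationary and ergodic, $\theta_0$ is interior to $\Theta_\kappa$, and $\sum_kc_kc_k'$ is invertible.

The lower bound uses the next condition, where $r/(r-2)=1$ if $r=\infty$.

**(A2):** For some $r\in(2,\infty]$ and $\mu>r/(r-2)$, we have $\epsilon_0\in\mathbb L^r$ and $\alpha(h)=O(h^{-\mu})$.

In [BES] and [BBES], $\sqrt n(\hat\theta_n-\theta_0)$ and $\sqrt n(\bar\theta_n-\theta_0)$ are shown to converge in law to $\mathcal N(0,\Omega)$ under a stronger condition.

**(A3):** For some $\nu\in(0,1]$, $\mathbb E|\epsilon_0|^{4+\nu}<\infty$ and $\sum_h(h+1)^{k-2}\alpha(h)^{\nu/(k+\nu)}<\infty$ for $k=1,\dots,4$.

Since $\alpha$ is nonincreasing, (A3) implies (A2) with $r=4+\nu$ and $\mu=3(4+\nu)/\nu$. We shall need the hyperplane
$$\mathcal H=\{\lambda\in\mathbb R^\ell:\ e_\ell'J^{-1}\lambda=0\}.$$
It does not contain $e_\ell$, because $J$ is positive definite.

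**Theorem 1 (Lower bound).** *Assume (A1) and (A2).*

(i) *There is a constant $K$ such that, for every $\eta>0$,*
$$\limsup_{n\to\infty}\mathbb P\big(\sqrt n\,|\hat\theta_n-\theta_0|\le\eta\big)\le K\eta .$$
*The same holds for $\bar\theta_n$ if $\theta_n^*-\theta_0=o_{\mathbb P}(n^{-1/4})$.*

(ii) *If $\sqrt n(\hat\theta_n-\theta_0)$ is tight and $\lambda\notin\mathcal H$, there is a constant $K$ such that, for every $\eta>0$,*
$$\limsup_{n\to\infty}\ \sup_{x\in\mathbb R}\mathbb P\big(|\sqrt n\,\lambda'(\bar\theta_n-\theta_0)-x|\le\eta\big)\le K\eta,$$
*and likewise for $\hat\theta_n$. In particular, under (A3), $\lambda'\Omega\lambda>0$ for all $\lambda\notin\mathcal H$, and $\Omega_{\ell\ell}>0$.*

The next result shows that the exponent in (A2) cannot be lowered.

**Theorem 2 (Superefficiency).** *Let $\theta_0$ be as in (A1), $r\in(2,\infty]$ and $0<\mu<r/(r-2)$. There is a strictly stationary white noise in $\mathbb L^r$, with $\beta(h)=O(h^{-\mu})$, for which $(S_n)$ is tight and*
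$$|\hat\theta_n-\theta_0|+|\bar\theta_n-\theta_0|=O_{\mathbb P}\big((\log n)^2/n\big).\tag{1}$$

The exceptional hyperplane of Theorem 1 cannot be reduced either.

**Theorem 3 (Covariance of rank one).** *Let $\theta_0$ be as in (A1), with $p+q\ge1$, and let $\mu>0$. There is a bounded, strictly stationary white noise, with $\beta(h)=O(h^{-\mu})$, for which the first $p+q$ coordinates of $S_n$ are tight. If $\mu>15$, this noise satisfies (A3) and $\ker\Omega=\mathcal H$.*

Our last result excludes intermediate rates. It needs no moment beyond the second.

**Theorem 4 (Gap between the rates).** *Assume (A1) and $\alpha(h)=O(h^{-\mu})$ for some $\mu>0$. Then either (1) holds, or $\liminf_n\mathbb P(\sqrt n\,|\hat\theta_n-\theta_0|>c)>0$ for some $c>0$.*

**Remark 1.** Under (A3), the limit variance in a $t$-ratio for $d_0$ is always positive. A Wald statistic for the whole of $\theta_0$ needs the invertibility of $\Omega$ as a separate assumption when $p+q\ge1$.

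**Remark 2.** The noises of Theorems 2 and 3 depend on the ARMA parameters but not on $d_0$. For FARIMA$(0,d,0)$, a single bounded noise gives (1) for all $d_0$. We do not treat the boundary case $\mu=r/(r-2)$, and we do not claim that the logarithmic factor in (1) is optimal.

## 3. Illustrative example

Take $(1-a_0L)(1-L)^{d_0}X_t=\epsilon_t$ with $a_0=0$, and estimate both $a$ and $d$. Then
$$c_k=-(\mathbf 1_{\{k=1\}},\,1/k)',\qquad J=2\sigma^2\begin{pmatrix}1&1\\1&\pi^2/6\end{pmatrix},$$
and $\mathcal H$ is spanned by $(1,1)'$. Under (A3), Theorem 1 shows that $\bar a_n$ and $\bar d_n$ both have positive asymptotic variances. For the noise of Theorem 3 with $\mu>15$, however,
$$\sqrt n\,(\bar a_n+\bar d_n-d_0)\to0\quad\text{in probability}.$$

With bounded errors, no mixing exponent $\mu>1$ allows $\sqrt n(\hat\theta_n-\theta_0)$ to tend to zero. Every exponent $\mu<1$ allows the rate (1).

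## 4. Proofs

The letters $K$ and $c$ stand for positive constants whose values may change, and $\|\cdot\|_s$ is the $\mathbb L^s$ norm.

### 4.1. Preliminary results

**Lemma 1.** *For $n\ge2$, $\mathbb E\,|\tfrac n2\nabla Q_n(\theta_0)-S_n|\le K(\log n)^2$.*

*Proof.* Write $\gamma_j$ and $\tilde\epsilon_t$ for the values at $\theta_0$. Differentiating the generating series of $\tilde\epsilon_t(\theta)$ gives $\nabla\tilde\epsilon_t(\theta_0)=\sum_{k=1}^{t-1}c_k\tilde\epsilon_{t-k}$. Hence $\frac n2\nabla Q_n(\theta_0)$ is obtained from $S_n$ by replacing $\epsilon$ with $\tilde\epsilon=\epsilon-\Delta$, where $\Delta_t=\sum_{k\ge0}\gamma_{t+k}X_{-k}$.

We use the standard bounds
$$\gamma_j=O(j^{-1-d_0}),\qquad\gamma_{j+1}-\gamma_j=O(j^{-2-d_0}),\qquad\mathrm{Cov}(X_0,X_j)=O(j^{2d_0-1}).$$
They give
$$\|\Delta_t\|_2^2\le K\sum_{k,j\ge0}(t+k)^{-1-d_0}(t+k+j)^{-1-d_0}(1+j)^{2d_0-1}\le Kt^{-1},$$
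and in the same way $\|\Delta_t-\Delta_{t+1}\|_2^2\le Kt^{-3}$.

Each coordinate of $S_n$ is $\frac12\epsilon'T\epsilon$, where $T$ is a symmetric Toeplitz matrix of norm at most $K\log n$. The corresponding error is $\frac12\Delta'T\Delta-\epsilon'T\Delta$, and $\mathbb E|\Delta'T\Delta|\le K(\log n)^2$. Next, write
$$\Delta=\Delta_n\mathbf 1_{[1,n]}+\sum_{j<n}(\Delta_j-\Delta_{j+1})\mathbf 1_{[1,j]}.$$
Whiteness gives $\|\epsilon'T\mathbf 1_{[1,j]}\|_2\le K\sqrt j\log n$. The Cauchy–Schwarz inequality then yields $\mathbb E|\epsilon'T\Delta|\le K(\log n)^2$. ∎

We use the following known facts, valid under (A1).

* The LSE is consistent ([BES], Theorem 1).
* We have $\nabla^2Q_n(\theta_0)\to J$ and $\nabla Q_n(\theta_0)\to0$ in probability ([BBES], Lemmas 1 and 2 and their proofs).
* Near $\theta_0$, the function $\nabla^2Q_n$ is Lipschitz with an $O_{\mathbb P}(1)$ constant ([BBES], Proposition 1).

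Taylor's formula and Lemma 1 therefore give
$$(J+o_{\mathbb P}(1))(\hat\theta_n-\theta_0)=-\frac{2S_n}n+O_{\mathbb P}\Big(\frac{(\log n)^2}n\Big),\tag{2}$$
$$(J+o_{\mathbb P}(1))(\bar\theta_n-\theta_0)=-\frac{2S_n}n+O_{\mathbb P}\Big(\frac{(\log n)^2}n+|\theta_n^*-\theta_0|^2\Big).\tag{3}$$
Since $\delta>1/2$, two consequences follow. If $S_n=O_{\mathbb P}(\log n)$, then (1) holds. If $\sqrt n(\hat\theta_n-\theta_0)$ is tight, then
$$\sqrt n(\bar\theta_n-\theta_0)=\sqrt n(\hat\theta_n-\theta_0)+o_{\mathbb P}(1)=-2J^{-1}S_n/\sqrt n+o_{\mathbb P}(1).\tag{4}$$

Now fix $y\in\mathbb R^\ell$ and put
$$w_k=y'c_k,\qquad W(\mathcal I)=y'S(\mathcal I),\qquad W_n=y'S_n,\qquad\varphi_n(u)=\mathbb Ee^{\mathrm iuW_n}.$$
We have $|w_k|\le K/k$, and $w_k''=w_k-2w_{k+1}+w_{k+2}$ is $O(k^{-3})$. Two elementary properties will be used repeatedly.

First, adding an endpoint $t$ to $\mathcal I$ changes $W(\mathcal I)$ by $\epsilon_tY$, where $Y=\sum_{k\le N}w_k\epsilon_{t\pm k}$ for some $N$. Since $\|Y\|_2\le K$, this change has $\mathbb L^1$ norm at most $K$.

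Second, take $\mathcal I^-=(-n_1,0]$ and $\mathcal I^+=(0,n_2]$, with $n=n_1+n_2$. Let $A_j^-$ be the sum of the last $j\wedge n_1$ errors of $\mathcal I^-$, and $A_l^+$ the sum of the first $l\wedge n_2$ errors of $\mathcal I^+$. Summation by parts gives
$$C:=W(\mathcal I^-\cup\mathcal I^+)-W(\mathcal I^-)-W(\mathcal I^+)=\sum_{j,l\ge1}w''_{j+l-1}A_j^-A_l^+.\tag{5}$$
Moreover,
$$\sum_{j,l\ge1}(j+l)^{-3}\sqrt{(j\wedge n)(l\wedge n)}\le K\log2n,\tag{6}$$
so that $\mathbb E|C|\le K\log2n$.

### 4.2. Proof of Theorem 1

By (2)–(4), it is enough to prove the following statement. We apply it with $y=e_\ell$ for (i) and with $y=J^{-1}\lambda$ for (ii).

**Proposition 1.** *Assume (A2) and $y'e_\ell\ne0$. Then, for every $\eta>0$,*
$$\limsup_n\ \sup_x\mathbb P(|W_n/\sqrt n-x|\le\eta)\le K\eta.$$

After rescaling $y$, we have $w_k=1/k+O(\rho^k)$ with $\rho<1$. Choose $r_1\in(2,r)$ with $\mu_1:=\mu(1-2/r_1)>1$. The sums $Y$ above are bounded in $\mathbb L^{r_1}$. Indeed, their $j$-th dyadic block is $O(2^{-j/2})$ in $\mathbb L^2$ and $O(1)$ in $\mathbb L^r$, and we interpolate.

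Choose $\tau\in(1,2)$ so close to $1$ that $2\tau<r_1$ and $\sum_hh^{\tau-1}\alpha(h)^{1-2\tau/r_1}<\infty$. Under this condition, Theorem 1 of Yokoyama (1980) gives the first of the bounds
$$\|\epsilon_1+\dots+\epsilon_j\|_{2\tau}\le K\sqrt j,\qquad\|C\|_\tau\le K\log2n.\tag{7}$$
The second follows from (5) and (6).

Davydov's inequality states that $|\mathrm{Cov}(U,V)|\le K\alpha(h)^{1-1/s_1-1/s_2}\|U\|_{s_1}\|V\|_{s_2}$ when $U$ and $V$ depend on half-lines at distance $h$ and $1/s_1+1/s_2<1$. Call a variable *local* if it is a bounded function of finitely many errors. Let $G$ be local and centered, let $U$ depend on $(\epsilon_t)_{t\le-D}$, and let $V$ depend on $(\epsilon_t)_{t>D}$. Two applications of Davydov's inequality give
$$|\mathbb E[UGV]|\le K_G(1+D)^{-\mu(1-1/s_1-1/s_2)}\|U\|_{s_1}\|V\|_{s_2}.\tag{8}$$

The next lemma is where the weights $1/k$ matter.

**Lemma 2.** *There is a centered local variable $G$ such that $\sum_{s<t}|\mathbb E[\epsilon_s\epsilon_tG]|/(t-s)<\infty$ and*
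$$\chi:=\sum_{s<t}w_{t-s}\mathbb E[\epsilon_s\epsilon_tG]>0 .$$

*Proof.* Take integers $h\ge1$ and $M\ge6$. Let $f$ be the sign of $\epsilon_1+\dots+\epsilon_h$ minus its mean, let $g$ be the shift of $f$ by $Mh$, and put $G=fg-\mathbb E[fg]$. With $f_t=\mathbb E[\epsilon_tf]$ and $g_t=\mathbb E[\epsilon_tg]=f_{t-Mh}$, we have for $s<t$
$$\mathbb E[\epsilon_s\epsilon_tG]=f_sg_t+f_tg_s+\mathrm{cum}(\epsilon_s,\epsilon_t,f,g).$$

Bessel's inequality gives $\sum_tf_t^2\le\sigma^2$. By (7) and Hölder's inequality,
$$\sum_{t=1}^hf_t=\mathbb E|\epsilon_1+\dots+\epsilon_h|\ge c\sqrt h .$$
At distance $D\ge1$ from $[1,h]$, we have $|f_t|\le KD^{-\mu_1}$. So, with $\mathcal B=(-h,2h]$ and $h$ large,
$$\sum_{t\in\mathcal B}f_t\ge c\sqrt h,\qquad\sum_{t\in\mathcal B}|f_t|\le\sigma\sqrt{3h},\qquad\sum_{t\notin\mathcal B}|f_t|\le Kh^{1-\mu_1}.$$

For $s\in\mathcal B$ and $t\in\mathcal B+Mh$, we have $|w_{t-s}-1/(Mh)|\le K/(M^2h)$. These pairs contribute at least $c/M-K/M^2$ to $\sum_{s\ne t}w_{|t-s|}f_sg_t$. We fix $M$ so that this number is positive. The other pairs contribute $O(h^{1-\mu_1})$ in absolute value, since $\sum_t|w_{|t-s|}g_t|$ and $\sum_s|w_{|t-s|}f_s|$ are bounded by the Cauchy–Schwarz inequality.

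It remains to bound the cumulants. Put $D=\max(|s|,|t|)$. The four sets $\{s\}$, $\{t\}$, $[1,h]$ and $[1,h]+Mh$ are split into two nonempty groups by a gap of length at least $(h\vee D)/12$. The cumulant would vanish if all mixed moments factorized across this gap. By Davydov's inequality, it is therefore $O((h\vee D)^{-\mu_1})$. Consequently
$$\sum_{s<t}\frac{|\mathrm{cum}(\epsilon_s,\epsilon_t,f,g)|}{t-s}\le K\sum_{D\ge1}(h\vee D)^{-\mu_1}\log(2+D)\xrightarrow[h\to\infty]{}0 .$$
Taking $h$ large proves the lemma. ∎

**Lemma 3.** *Fix $u_{\max}>0$. Uniformly over $0<|u|\le u_{\max}/\sqrt n$ and over intervals $\mathcal I=(-n_1,n_2]$ with $n_1+n_2=n$ and $n_1\wedge n_2\ge n/4$,*
$$\mathbb E[Ge^{\mathrm iuW(\mathcal I)}]=\mathrm iu\{\chi\varphi_n(u)+o(1)\}.$$

*Proof.* Put $D_n=[n^{1/4}]$ and
$$E_D^-=e^{\mathrm iuW(\mathcal I\cap(-\infty,-D])},\qquad E_D^+=e^{\mathrm iuW(\mathcal I\cap(D,\infty))}.$$
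For $D,D'\le D_n$, we have $\mathbb E|E_D^-E_{D'}^+-e^{\mathrm iuW(\mathcal I)}|\le K|u|(D_n+\log n)\to0$. Hence, for any fixed integrable function $Z$ of the noise,
$$\mathbb E[ZE_D^-E_{D'}^+]=\varphi_n(u)\mathbb E[Z]+o(1)\qquad(D,D'\le D_n).\tag{9}$$
To see this, reduce to $D=D'=D_n$, approximate $Z$ in $\mathbb L^1$ by a local variable, and apply (8) to its centered version.

By (7), $\mathbb E|e^{\mathrm iuC}-1-\mathrm iuC|\le K(|u|\log n)^\tau=o(|u|)$. Therefore
$$\mathbb E[Ge^{\mathrm iuW(\mathcal I)}]=\mathbb E[GE_0^-E_0^+]+\mathrm iu\,\mathbb E[GE_0^-E_0^+C]+o(|u|).$$

*First term.* Since $\mathbb EG=0$, it equals the finite sum
$$\sum_{D\ge0}\Big\{\mathbb E[(E_D^--E_{D+1}^-)GE_D^+]+\mathbb E[E_{D+1}^-G(E_D^+-E_{D+1}^+)]\Big\}.$$
We have $E_D^+-E_{D+1}^+=E_{D+1}^+(e^{\mathrm iu\epsilon_{D+1}Y}-1)$, whose $\mathbb L^{r_1/2}$ norm is at most $K|u|$. The same holds on the left. By (8), the $D$-th summand is $O(|u|(1+D)^{-\mu_1})$.

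For fixed $D$, the variable $(e^{\mathrm iu\epsilon_{D+1}Y}-1)/(\mathrm iu)$ converges in $\mathbb L^1$ to $\epsilon_{D+1}\sum_{k\ge1}w_k\epsilon_{D+1+k}$, and similarly on the left. By (9) and dominated convergence, the first term is $\mathrm iu\{\chi_1\varphi_n(u)+o(1)\}$. Here $\chi_1$ is the part of $\chi$ coming from the pairs with $s<t\le0$ or $0<s<t$.

*Second term.* By Hölder's inequality, replacing $E_0^\pm$ with $E_{D_n}^\pm$ changes $\mathbb E[GE_0^-E_0^+C]$ by at most $K(|u|D_n)^{1-1/\tau}\log n=o(1)$. By (5), we are left with
$$\sum_{j,l\ge1}w''_{j+l-1}B_{j,l},\qquad B_{j,l}=\mathbb E[A_j^-E_{D_n}^-\,G\,A_l^+E_{D_n}^+].$$
Let $D=D_n\wedge[\sqrt{j+l}]$, and delete from $A_j^-$ and $A_l^+$ the errors with $-D<t\le D$. This changes $B_{j,l}$ by at most $K(j+l)^{3/4}$. To what remains, apply (7) and (8) with $s_1=s_2=2\tau$. We obtain
$$|B_{j,l}|\le K(j+l)^{1-c}+Kn^{-c}\sqrt{(j\wedge n)(l\wedge n)}.$$
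After multiplication by $|w''_{j+l-1}|$, the first bound is summable. The second has sum $o(1)$, by (6).

For fixed $j$ and $l$, (9) gives $B_{j,l}=\varphi_n(u)\mathbb E[A_j^-A_l^+G]+o(1)$. Summing and undoing the summation by parts, which Lemma 2 permits, we find
$$\mathbb E[GE_0^-E_0^+C]=\varphi_n(u)\sum_{s\le0<t}w_{t-s}\mathbb E[\epsilon_s\epsilon_tG]+o(1).$$
The last sum is $\chi-\chi_1$. ∎

*Proof of Proposition 1.* Let $\bar G_n$ be the average of the shifts of $G$ by $j$, for $n/4\le j\le3n/4$. Since $\sum_h\alpha(h)<\infty$, we have $\|\bar G_n\|_2\le K/\sqrt n$. Consider
$$F(z)=\int_0^z\Big(\frac{\sin v}v\Big)^2dv=\int_{-2}^2\frac{2-|v|}4\,\frac{e^{\mathrm ivz}-1}{\mathrm iv}\,dv,\qquad Z_n=\frac{W_n/\sqrt n-x}\eta.$$
Lemma 3, with $u=v/(\eta\sqrt n)$, gives uniformly in $x$
$$\eta\sqrt n\,\mathbb E[\bar G_nF(Z_n)]=\chi\,\mathbb E[F'(Z_n)]+o(1).$$
The left side is at most $K\eta$, because $|F|\le\pi/2$. We conclude with $F'\ge(\sin1)^2\mathbf 1_{[-1,1]}$. ∎

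### 4.3. Proof of Theorem 2

The noise will be a succession of cells, each made of randomly signed pieces separated by zeros. Long pieces supply the low frequencies required by whiteness. Short pieces cancel their contribution to $S_n$. Control pieces cancel the interactions between different pieces.

We fix real numbers $B$ and $\eta>0$, and then integers $m$ and $R$, such that
$$(1+\eta)(1+\mu)<B<1+\frac r{r-2},\qquad m\ge3+\mu(2+\mu),\qquad\eta(R-m)\ge m+B+1 .$$

**Step 1: decomposition of the flat spectrum.** Identify a finite real vector $v$ with the polynomial $\sum_sv_sz^s$, and call $|v(e^{\mathrm i\xi})|^2$ its spectrum. For an even trigonometric polynomial $f$, put
$$\Lambda(f)=\frac1{2\pi}\int_{-\pi}^\pi f(\xi)\Gamma(\xi)\,d\xi,\qquad\Gamma(\xi)=\sum_{k\ge1}c_k\cos k\xi .$$
If $f$ is the spectrum of $v$, then $\Lambda(f)=\sum_{s<t}c_{t-s}v_sv_t$. Also $\Lambda(1)=0$.

Let $\Phi(\xi)=\sin^{2R}(\xi/2)$. Call $f$ *admissible* if $0\le f\le K\Phi$ for some $K$. By the Fejér–Riesz theorem, an admissible $f$ is the spectrum of a real polynomial of the same degree. This polynomial is divisible by $(1-z)^R$.

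The images under $\Lambda$ of the admissible polynomials form a convex cone. If this cone were not $\mathbb R^\ell$, some $y\ne0$ would satisfy $\int f\Phi\,y'\Gamma\ge0$ for every even trigonometric polynomial $f\ge0$. Then $y'\Gamma\ge0$ almost everywhere. Its integral being zero, all the $y'c_k$ would vanish, contrary to (A1). We may therefore choose admissible $g_k^\pm$ with
$$\Lambda(g_k^\pm)=\pm e_k,\qquad k=1,\dots,\ell .$$
Put $g=\frac12\sum_k(g_k^++g_k^-)$, so that $\Lambda(g)=0$.

For $j\ge1$, let
$$F_j(\xi)=\prod_{i=0}^{j-1}\cos^2(2^i\xi/2)=\Big(\frac{\sin(2^j\xi/2)}{2^j\sin(\xi/2)}\Big)^2,\qquad P_j=(1-F_j)^R .$$
The $P_j$ are admissible, $P_1=\Phi$, and $P_j\uparrow1$ almost everywhere. Moreover,
$$0\le1-P_j\le RF_j,\qquad\int F_j=2\pi2^{-j},\qquad\int\sqrt{F_j}\le Kj2^{-j}.$$
Since $P_j$ has degree at most $R2^j$ and $|c_k|\le K/k$, we get $|\Lambda(P_j)|=|\Lambda(1-P_j)|\le Kj2^{-j}$.

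Thus $f_j=P_{j+1}-P_j$ is admissible, and $y_j=\Lambda(f_j)$ is $O(j2^{-j})$. Let $g_{j,k}$ be $g_k^-$ if $y_{j,k}\ge0$, and $g_k^+$ otherwise. Set
$$\tilde f_j=\sum_k|y_{j,k}|\,g_{j,k},\qquad f_0=P_{j_0}-\sum_{j\ge j_0}\tilde f_j-g/M .$$
Because $P_{j_0}\ge\Phi$, the polynomial $f_0$ is admissible once $j_0$ and $M$ are large, and we fix such values. We have $\Lambda(f_j+\tilde f_j)=0$ and $\Lambda(f_0)=\lim_j\Lambda(P_j)=0$. Furthermore,
$$g+Mf_0+M\sum_{j\ge j_0}(f_j+\tilde f_j)=M\quad\text{a.e.}\tag{10}$$

**Step 2: the cells.** A cell has type $j\ge j_0$ with probability $\pi_j=2^{-Bj}$, and type $0$ with the remaining probability $\pi_0>0$. It also carries a *control* $x\in\mathbb R^\ell$. Its pieces are fixed Fejér–Riesz factors, arranged in a fixed order.

* A cell of type $0$ contains one piece with spectrum $Mf_0/\pi_0$.
* A cell of type $j\ge j_0$ contains one *long* piece with spectrum $Mf_j/\pi_j$. For each $k$, it also contains $2^j$ *short* pieces with spectrum $M|y_{j,k}|g_{j,k}/(2^j\pi_j)$.
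* Every cell contains $2\ell$ *control* pieces, namely the factors of $g_k^\pm$ multiplied by $\psi(\pm x_k)$.

Here $\psi$ is a smooth function, bounded with its first two derivatives, such that $\psi(u)^2=(1+u)/2$ for $|u|\le1/2$. When all $|x_k|\le1/2$, the values of $\Lambda$ on the spectra of the pieces of a cell add up to $x$.

Each piece is multiplied by its own independent symmetric sign, and is surrounded by $\mathrm{pad}(v)$ zeros on each side. For an integer $H$ chosen below, $\mathrm{pad}(v)$ equals $H\lceil2^{j(1+\eta)}\rceil$ for long pieces, $H\lceil2^{j\eta}\rceil$ for short pieces, and $H$ for the others. One more zero is appended to the cell with probability $1/2$.

The *mark* $\omega$ of a cell consists of its type, its signs and this last choice. The length $\mathcal L$ of the cell is aperiodic, and is at most $KH2^{j(1+\eta)}$ for type $j$. Hence $\mathbb E\mathcal L^{1+\mu}<\infty$.

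The long and short pieces of a cell of type $j$ have $O(2^j)$ entries in total, all bounded by $Kj2^{j(B/2-1)}$. For the long piece this follows from $\max_s|v_s|\le(2\pi)^{-1}\int|v(e^{\mathrm i\xi})|\,d\xi$ and $f_j\le RF_j$. If $r=\infty$, then $B<2$ and the entries are uniformly bounded. If $r<\infty$, the expected sum of their $r$-th absolute powers over a cell is at most
$$K+K\sum_jj^r2^{j\{B(r/2-1)-(r-1)\}}<\infty.\tag{11}$$

**Step 3: interactions and feedback.** Concatenate cells indexed by $i\in\mathbb Z$, with iid marks $\omega_i$ and controls $x_i$. The *interaction* of a piece $v$ with a later piece $\tilde v$ is $\sum_{s,t}c_{t-s}v_s\tilde v_t$, where the indices are actual positions.

Write $v=(1-z)^Rv^\circ$, and let $|v^\circ|_1$ be the sum of the absolute coefficients of $v^\circ$. Then $|v^\circ|_1\le K2^{j(R+B)}$ for long pieces, $|v^\circ|_1\le K2^{jB}$ for short pieces, and $|v^\circ|_1\le K$ for the others. The differences of order $2R$ of $c_k$ are $O(k^{-2R-1})$. So two pieces at distance $D$ have an interaction of size at most
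$$K|v^\circ|_1|\tilde v^\circ|_1D^{-2R}.$$
If they lie in cells $i'\le i$, then $D\ge\max\{\mathrm{pad}(v),\mathrm{pad}(\tilde v),1+i-i'\}$. Also, by the choice of $R$,
$$\sum_{v\text{ in a cell}}|v^\circ|_1\,\mathrm{pad}(v)^{-(R-m)}\le K/H .$$

Let $Z_{i',i}$ be the sum of the interactions of distinct pieces, the earlier in cell $i'$ and the later in cell $i$. It depends on $\omega_{i'},\dots,\omega_i$ and on $(x_{i'},x_i)$. The preceding bounds give the following property.

> **(P)** $Z_{i',i}$ and its first two derivatives in the controls are bounded by $\vartheta(1+i-i')^{-m}$, where $\vartheta=K/H$.

We take $H$ large enough for all the smallness requirements on $\vartheta$ below. These depend only on $m$ and $\ell$.

Put $Z_i=\sum_{i'\le i}Z_{i',i}$. Let the $U_i$ be iid and independent of the marks, with a Lipschitz density $\phi$ supported by $[-1/8,1/8]^\ell$. We define the controls by
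$$x_i=U_i-U_{i-1}-Z_{i-1}.\tag{12}$$
By (P), the right side is a contraction on bounded sequences. So (12) has a unique bounded solution, and its coordinates lie in $[-1/2,1/2]$. This solution is stationary, and $x_i$ is a function of $(\omega_j)_{j<i}$ and $(U_j)_{j\le i}$.

In particular, the signs of cell $i$ are independent of $(x_j)_{j\le i}$. Each interaction in $Z_i$ contains as a factor the sign of its later piece, and that sign is independent of the other factors. Thus $\mathbb EZ_i=0$, and so $\mathbb Ex_i=0$.

Let $(\epsilon_t)$ be the stationary version of the concatenation. It is obtained by biasing the law of $\omega_0$ by the length and placing the origin uniformly in cell $0$. By Step 2, $\epsilon_0\in\mathbb L^r$. The cycle formula gives
$$\mathbb E[\epsilon_0\epsilon_k]=\frac1{\mathbb E\mathcal L}\,\mathbb E^0\sum_{t\in\text{cell }1}\epsilon_t\epsilon_{t+k},\qquad k\ge0,$$
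where $\mathbb E^0$ refers to iid marks. Products of entries from different pieces have mean zero, by the sign of the later piece. The remaining products give the $k$-th Fourier coefficient of the expected total spectrum of a cell. Since $\mathbb Ex_i=0$, that spectrum is the constant $M$, by (10). The signs also give $\mathbb E\epsilon_0=0$. Hence the noise is white.

**Step 4: tightness.** Let $\mathcal I$ be the union of the cells $i_1,\dots,i_2$. By Step 2 and (12),
$$\begin{aligned}S(\mathcal I)&=\sum_{i=i_1}^{i_2}(x_i+Z_i)-\sum_{i'<i_1\le i\le i_2}Z_{i',i}\\&=U_{i_2}-U_{i_1-1}+Z_{i_2}-Z_{i_1-1}-\sum_{i'<i_1\le i\le i_2}Z_{i',i}.\end{aligned}$$
By (P), this is bounded by a deterministic constant.

The lengths of the cells containing $1$ and $n$ are tight, by stationarity. When both are at most $D$, completing these two cells changes $S_n$ by at most
$$\max_{0\le i,j\le D}|S([1-i,n+j])-S_n| .$$
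The expectation of this maximum is at most $KD^3$, for all $n$. Hence $(S_n)$ is tight.

**Step 5: mixing.** We first show that the controls forget the past.

**Lemma 4.** *Fix two histories of the cells $i\le 0$, and a common sequence of marks $(\omega_i)_{i\ge1}$. For $k\ge2$, the two conditional laws of $(x_i)_{i>k}$ are within $Kk^{3-m}$ in total variation. The constant does not depend on the histories or the marks.*

*Proof.* Primes refer to the second history. Run both recursions with the same $U_1,\dots,U_{k-1}$. By (P), for $1\le i\le k-2$,
$$|x_{i+1}-x'_{i+1}|\le Ki^{1-m}+K\vartheta\sum_{j=1}^i(1+i-j)^{-m}|x_j-x_j'| .$$
We have $\sum_{j=1}^i(1+i-j)^{-m}j^{1-m}\le Ki^{1-m}$, and $\vartheta$ is small. Induction therefore gives $|x_i-x_i'|\le Ki^{1-m}$ for $1\le i<k$.

Now condition on $U_1,\dots,U_{k-1}$. For $i\ge k-1$, regard $Z_i$ and $Z_i'$ as functions of $(x_k,\dots,x_i)$. By (P) and the last bound, these functions and their first derivatives differ by at most $Ki^{1-m}$.

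For $N>k$, the change of variables in (12) is triangular with unit Jacobian. So $x=(x_k,\dots,x_N)$ has density
$$\prod_{i=k}^N\phi(u_i(x)),\qquad u_i(x)=U_{k-1}+\sum_{j=k}^i\{x_j+Z_{j-1}(x)\},$$
and similarly for the second history.

Fix $x_{k+1},\dots,x_N$. As functions of $x_k$, both $u_N$ and $u_N'$ are the identity plus a map with Lipschitz constant at most $1/2$. They are thus diffeomorphisms of $\mathbb R^\ell$. Their second derivatives are bounded uniformly in $N$, and their values and first derivatives differ by at most $Kk^{2-m}$. It follows that $\Psi=(u_N')^{-1}\circ u_N$ satisfies
$$|\Psi(x_k)-x_k|\le Kk^{2-m},\qquad|\det\nabla\Psi|\ge1-Kk^{2-m}.$$

Let $\tilde x$ be $x$ with $x_k$ replaced by $\Psi(x_k)$. Since $u_N(x)=u_N'(\tilde x)$, summing backwards from $N$ gives, for $k\le i\le N$,
$$|u_i(x)-u_i'(\tilde x)|\le\sum_{j=i}^{N-1}|Z_j(x)-Z_j'(\tilde x)|\le t_i,$$
where $t_i=Ki^{2-m}+Kk^{2-m}(1+i-k)^{1-m}$. Note that $\sum_{i\ge k}t_i\le Kk^{3-m}$.

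Put $\phi_i=(\phi-\mathrm{Lip}(\phi)\,t_i)_+$, so that $\int\phi_i\ge1-Kt_i$. After the change of variable $\Psi$, both marginal densities of $(x_{k+1},\dots,x_N)$ are seen to be at least
$$(1-Kk^{2-m})_+\int\prod_{i=k}^N\phi_i(u_i(x))\,dx_k .$$
This function has total mass $(1-Kk^{2-m})_+\prod_i\int\phi_i\ge1-Kk^{3-m}$. Let $N\to\infty$ and integrate over $U_1,\dots,U_{k-1}$. ∎

Take two independent stationary copies of the construction. Let $T\ge0$ be the first time at which a cell ends in both. The cell boundaries are stationary renewal processes with an aperiodic step law having a finite moment of order $1+\mu$. For such processes, $\mathbb ET^\mu<\infty$ (Lindvall, 1992, Section II.4).

Given the two histories up to $T$, the later marks and variables $U_i$ of each copy are iid. We redraw the two continuations with common marks. By Lemma 4, we may also give them common controls after the $k$-th new cell, except with probability $Kk^{3-m}$. The second copy remains stationary and independent of the past of the first at time $0$. The coupling inequality and Markov's inequality yield
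$$\begin{aligned}\beta(h)&\le\mathbb P(T\ge h/2)+\mathbb P(\mathcal L_1+\dots+\mathcal L_k\ge h/2)+Kk^{3-m}\\&\le Kh^{-\mu}+Kk^{2+\mu}h^{-1-\mu}+Kk^{3-m}.\end{aligned}$$
With $k=\lceil h^{1/(2+\mu)}\rceil$, we obtain $\beta(h)=O(h^{-\mu})$.

The noise is therefore ergodic. Step 4, together with (2) and (3), gives (1). ∎

### 4.4. Proof of Theorem 3

Repeat the construction with $c_k$ replaced by its first $p+q$ coordinates, and with controls in $\mathbb R^{p+q}$. Take $R=0$, use only cells of type $0$, and let $f_0=1-g/M$ with $M$ large. The cells and their entries are then bounded.

Two pieces at distance $D$ have an interaction $O(\rho^D)$ for some $\rho<1$, and $D\ge\max(H,1+i-i')$. So (P) holds for any prescribed $m$. The rest of Steps 3–5 applies unchanged and proves the first assertion.

If $\mu>15$, then (A3) holds with $\nu=1$. By (4),
$$\sqrt n(\bar\theta_n-\theta_0)=-2\,\frac{e_\ell'S_n}{\sqrt n}\,J^{-1}e_\ell+o_{\mathbb P}(1).$$
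Hence $\mathcal H\subset\ker\Omega$. Theorem 1 gives the reverse inclusion. ∎

### 4.5. Proof of Theorem 4

Let $W_n$ be a coordinate of $S_n$. By (2) and (3), it suffices to show that either $W_n=O_{\mathbb P}(\log n)$, or $\liminf_n\mathbb P(|W_n|>c\sqrt n)>0$ for some $c>0$.

Let $W_n'$ be an independent copy of $W_n$, and put
$$V(n,u)=1-|\varphi_n(u)|^2=\mathbb E[1-\cos u(W_n-W_n')].$$
For every integer $l\ge1$,
$$V(n,u/l)\ge V(n,u)/l^2.\tag{13}$$

Split $[1,N]$ after $n$, drop the cross term (5), and remove the last $h\wedge n$ points of the first block. For $u>0$, this gives
$$|\varphi_N(u)-\varphi_n(u)\varphi_{N-n}(u)|\le K\{u\log2N+uh+\alpha(h)\}.$$
Choose $h=\lceil u^{-1/2}\rceil$ and set $\zeta=(\mu\wedge1)/2$. The left side is then at most $K(u\log2N)^\zeta$, a bound which is trivial when $u\log2N\ge1$. By iteration,
$$V(N,u)\ge1-e^{-kV(n,u)}-Kk(u\log2N)^\zeta\qquad(N\ge kn).\tag{14}$$

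*Suppose first that $(W_n-W_n')/\log2n$ is not tight.* By the truncation inequality for characteristic functions, there is $v\in(0,1/2)$ with the following property. For every $\eta>0$, one can find $n_0$ and $u_0>0$ with $u_0\log2n_0\le\eta$ and $V(n_0,u_0)\ge v$.

Fix an even integer $l$ with $l^\zeta\ge8$, and put
$$u_j=u_0l^{-j},\qquad n_j=n_0(l^2/2)^j,\qquad V_j=V(n_j,u_j).$$
For $N\le n_0l^{2j+2}$, we have $(u_j\log2N)^\zeta\le K\eta^\zeta4^{-j}$. So (13) and (14) give
$$V_{j+1}\ge1-e^{-V_j/2}-K\eta^\zeta4^{-j}.$$
The numbers $z_j=\frac v22^{-j}(1+2^{-j})$ satisfy $z_0=v$ and
$$1-e^{-z_j/2}\ge z_j/2-z_j^2/8\ge z_{j+1}+v4^{-j}/16 .$$
If $\eta$ is small enough, induction yields $V_j\ge z_j$ for all $j$.

For $n_0l^{2j}\le N<n_0l^{2j+2}$, apply (14) with $n=n_j$ and $k=2^j$. For small $\eta$, it gives
$$V(N,u_j)\ge1-e^{-v/2}-K\eta^\zeta\ge v/4 .$$
Here $u_j\le K_0/\sqrt N$ with $K_0=u_0l\sqrt{n_0}$. Therefore, for all $N\ge n_0$ and $c>0$,
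$$v/4\le4\,\mathbb P(|W_N|>c\sqrt N)+2K_0^2c^2 .$$
A small value of $c$ gives the second alternative.

*Suppose now that $(W_n-W_n')/\log2n$ is tight.* By symmetrization, $W_n-m_n=O_{\mathbb P}(\log2n)$, where $m_n$ is a median of $W_n$. The variable $W_{2n}$ is the sum of two copies of $W_n$ and a cross term (5). Hence $|m_{2n}-2m_n|\le K\log2n$.

Lemma 1 and $\nabla Q_n(\theta_0)\to0$ show that $m_n/n\to0$. Telescoping along $n,2n,4n,\dots$, we obtain
$$|m_n|\le K\sum_{j\ge0}2^{-j}\log(2^{j+1}n)\le K\log2n .$$
This is the first alternative. ∎

## References

Ben Hariz, S., Brouste, A., Esstafa, Y. and Soltane, M. (2022). Fast calibration of weak FARIMA models. arXiv:2206.09982.

Boubacar Maïnassara, Y., Esstafa, Y. and Saussereau, B. (2021). Estimating FARIMA models with uncorrelated but non-independent error terms. *Stat. Inference Stoch. Process.* 24. arXiv:1910.07213.

Bradley, R. C. (1989). A stationary, pairwise independent, absolutely regular sequence for which the central limit theorem fails. *Probab. Theory Related Fields* 81, 1–10.

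Bradley, R. C. (1994). On the dissipation of partial sums from a stationary strongly mixing sequence. *Stochastic Process. Appl.* 54, 281–290.

Francq, C. and Zakoïan, J.-M. (1998). Estimating linear representations of nonlinear processes. *J. Statist. Plann. Inference* 68, 145–165.

Herrndorf, N. (1983). Stationary strongly mixing sequences not satisfying the central limit theorem. *Ann. Probab.* 11, 809–813.

Lindvall, T. (1992). *Lectures on the Coupling Method.* Wiley.

McLeod, A. I. (1999). Necessary and sufficient condition for nonsingular Fisher information matrix in ARMA models. arXiv:1611.01387.

Romano, J. P. and Thombs, L. A. (1996). Inference for autocorrelations under weak assumptions. *J. Amer. Statist. Assoc.* 91, 590–600.

Shao, X. (2010). Nonstationarity-extended Whittle estimation. *Econometric Theory* 26. arXiv:0903.3180.

Tikhomirov, A. N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. *Theory Probab. Appl.* 25, 790–809.

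Yokoyama, R. (1980). Moment bounds for stationary mixing sequences. *Z. Wahrsch. Verw. Gebiete* 52, 45–57.
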